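# The Smallest Iterated CVaR Value of a Return Distribution in POMDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

The Iterated Conditional Value-at-Risk (ICVaR) of a policy is not determined by the distribution of its return, because it also depends on when the observations reveal that return. We ask how small the ICVaR value can be when the return distribution is fixed and the observation model is free, and we answer this for every bounded distribution. The infimum over all POMDPs and horizons, which we call the ICVaR floor, is the endpoint of an explicit scalar differential equation. For a distribution with $n$ sorted atoms it is computed in $O(n)$ operations. We construct an observation model that comes within a factor $1+3/(T+1)$ of the floor at horizon $T$, for every nonnegative return and every risk level, and we show that the order $1/T$ is optimal. The matching lower bound is certified by an explicit S-shaped utility function. As an application, ordinary rollouts give a lower confidence bound on ICVaR that no method using only sampled returns can improve, up to sampling error and $O(1/T)$.

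## 1 Introduction

An agent that acts under partial observability learns gradually whether its plan is succeeding. Risk-averse Partially Observable Markov Decision Processes (POMDPs) summarize the danger of a plan by a single value. To use that value in a safety argument, one needs to know what it says about the distribution of the total cost.

The Conditional Value at Risk (CVaR) of the return has a direct meaning as the mean of its worst outcomes [Rockafellar and Uryasev, 2000]. Iterated CVaR (ICVaR) applies CVaR at every step instead, which gives a Bellman equation [Hardy and Wirch, 2004; Ruszczyński, 2010; Du et al., 2022]. Pariente and Indelman [2026a] build online POMDP planners on this objective. Two features of their work prompt our question. Their CVaR acts on belief transitions, so a change of sensor alone can change the value. Their tree searches also give up rollouts, since the CVaR backup cannot be updated from individual sampled returns. What, then, does the return distribution determine about ICVaR?

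Nested and static risk measures have been compared before. Xin and Shapiro [2012] bound nested measures by static ones, and it is known that $T$ nested applications of $CVaR_\alpha$ are at most $CVaR_{\alpha^T}$. Iancu et al. [2015] show that iterated CVaR can lie on either side of static CVaR, and they study the best multiplicative comparison on a given scenario tree. The strongest horizon-free lower bound that we can extract from the literature is an expectile of the return. It follows from the one-step comparison in [Lakshmanan and Pichler, 2023, Corollary 2.6] and the weak time consistency of expectiles [Weber, 2006; Bellini et al., 2018]. This bound is not tight in general, and we will see that no convex risk measure can be.

The timing of information is also studied in decision theory. Dillenberger [2010] characterizes the recursive preferences that favor one-shot resolution. Cerreia-Vioglio et al. [2015] represent such preferences by envelopes of certainty equivalents, and our dual formula has this form. ICVaR, however, can strictly favor gradual resolution, so the optimal schedule has to be found. The schedule we obtain has the "gradual good news, one-shot bad news" pattern of Duraj and He [2019], who study a different objective. Its pairing of low and high outcomes resembles the Skorokhod embedding of Perkins [1986].

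We make four contributions. First, we determine the infimum of ICVaR over all POMDPs with a given return distribution, together with an algorithm that computes it. Second, we construct observation models that approach this floor at the optimal rate $1/T$. Third, we identify the utility function that certifies the floor. Fourth, we derive a nearly optimal lower confidence bound on ICVaR from rollouts. We are not aware of an earlier solution for general return distributions.

## 2 Preliminaries

### 2.1 Partially Observable Markov Decision Process

We consider a POMDP with standard Borel spaces, initial belief $b_0$, bounded state cost $c_x$, discount $\gamma\in(0,1]$ and horizon $T\ge1$. The observations $z_1,\dots,z_T$ generate the filtration $\mathcal F_t\triangleq\sigma(z_1,\dots,z_t)$, with $\mathcal F_0$ trivial. The belief $b_t$ is the law of the state given $\mathcal F_t$. A policy chooses $a_t=\pi_t(b_t)$ and pays $c(b_t,a_t)\triangleq\mathbb E_{x\sim b_t}[c_x(x,a_t)]$. Its return is

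$$R\triangleq\sum_{t=0}^T\gamma^t c(b_t,a_t).$$

Returns are costs, so lower is better.

### 2.2 Conditional Value at Risk

Throughout, $\alpha\in(0,1)$. For a bounded random variable $Y$,

$$CVaR_\alpha(Y)\triangleq\min_{\theta\in\mathbb R}\Big\{\theta+\tfrac1\alpha\mathbb E[(Y-\theta)^+]\Big\}.\tag{1}$$

The minimum is attained at a $(1-\alpha)$-quantile, and it equals the average of the top $\alpha$-fraction of the quantiles. CVaR is monotone, translation equivariant and positively homogeneous. Conditional CVaR is the CVaR of the conditional law.

For a compactly supported law $\mu$, let $\underline r$ be the minimum of its support and $F$ its distribution function. Its upper quantile function is

$$q(s)\triangleq\min\{r\ge\underline r:F(r)\ge1-s\},\qquad s\in[0,1].$$

This function is nonincreasing, and $q(U)\sim\mu$ when $U$ is uniform on $[0,1]$.

## 3 Problem Formulation

Following Pariente and Indelman [2026a], the ICVaR value of a policy is $V\triangleq V_0$, where

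$$V_T=c(b_T,a_T),\qquad V_t=c(b_t,a_t)+\gamma\,CVaR_\alpha(V_{t+1}\mid\mathcal F_t).$$

Set $Y_t\triangleq\sum_{\tau<t}\gamma^\tau c(b_\tau,a_\tau)+\gamma^tV_t$. Translation equivariance and homogeneity give

$$Y_T=R,\qquad Y_t=CVaR_\alpha(Y_{t+1}\mid\mathcal F_t),\qquad Y_0=V.\tag{2}$$

A *$T$-step model for $\mu$* consists of observations $z_1,\dots,z_T$ and an $\mathcal F_T$-measurable variable $R\sim\mu$. Its value is defined by (2). Every POMDP and policy with return law $\mu$ gives such a model. So does a particle belief MDP, with the particle beliefs as observations.

Conversely, all $T$-step models for $\mu$ arise from one POMDP by changing only its observation model. Take a single action and the state $(t,R,\xi)$, where $R\sim\mu$ and an independent uniform $\xi$ are drawn at time zero. Charge $\gamma^{-T}R$ at time $T$ and nothing earlier. Any joint law of $(R,z_1,\dots,z_T)$ is realized by observations of the form $z_t=f_t(R,\xi)$ [Kallenberg, 2002, Theorem 6.10].

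Let $\mathcal V_T(\mu)$ be the set of values of all $T$-step models for $\mu$, and let

$$L_T(\mu)\triangleq\inf\mathcal V_T(\mu).$$

Then $L_1(\mu)=CVaR_\alpha(\mu)$. Appending an uninformative observation shows that $L_T$ is nonincreasing in $T$. Our goal is to find its limit, the rate of convergence, and observation models that achieve this rate.

## 4 ICVaR Floor Evaluation

The *floor curve* of $\mu$ is the continuous function $\phi:[0,1]\to\mathbb R$, locally absolutely continuous on $(0,1]$, that satisfies

$$\boxed{\;\phi(0)=\underline r,\qquad \phi'(s)=\frac{\big(q(s)-\phi(s)\big)^+}{\alpha\,\big(s+F(\phi(s))\big)}\quad\text{a.e.}\;}\tag{3}$$

The *ICVaR floor* is $\Lambda_\alpha(\mu)\triangleq\phi(1)$.

To motivate (3), read an episode backward in time. Suppose the outcomes not yet announced have total probability $S$ and current value $\phi$. Adding a mass $ds$ of a worse outcome $y$, announced one step earlier, raises the value by $(y-\phi)\,ds/(\alpha S)$. Adding outcomes below $\phi$ in small portions does not raise it. Equation (3) adds the worst outcomes first and adds each good outcome as soon as it is free, so that $S=s+F(\phi)$. Theorem 1 shows that no observation model does better.

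**Algorithm 1: ICVaR Floor**

**Input:** atoms $v_1<\dots<v_n$ with positive masses $p_1,\dots,p_n$, risk level $\alpha$

1. $i\gets2,\quad j\gets n,\quad w\gets v_1,\quad S\gets p_1$
2. **while** $i\le j$ **do**
3. $\quad w'\gets v_j-(v_j-w)\big(S/(S+p_j)\big)^{1/\alpha}$
4. $\quad$ **if** $w'<v_i$ **then**
5. $\qquad w\gets w',\quad S\gets S+p_j,\quad j\gets j-1$
6. $\quad$ **else**
7. $\qquad d\gets S\big[\big((v_j-w)/(v_j-v_i)\big)^{\alpha}-1\big]$
8. $\qquad p_j\gets p_j-d,\quad S\gets S+d+p_i,\quad w\gets v_i,\quad i\gets i+1$
9. **return** $w$

**Lemma 1.**

(a) *Every compactly supported law has a unique floor curve.*

(b) *If $R\sim\mu$ and $\tilde R\sim\tilde\mu$ satisfy $R\le\tilde R+\varepsilon$ almost surely, then $\Lambda_\alpha(\mu)\le\Lambda_\alpha(\tilde\mu)+\varepsilon$.*

(c) *If $\mu$ has finite support, Algorithm 1 returns $w=\Lambda_\alpha(\mu)$. If there are at least two atoms, $\phi$ is an increasing bijection from $[0,1-F(w)]$ onto $[\underline r,w]$, and both it and its inverse are piecewise $C^1$.*

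The proof is in Appendix A. The loop runs $n-1$ times, so the algorithm uses $O(n)$ arithmetic and power operations.

## 5 ICVaR Minimizing Observation Model

Let $\mu$ have finite support with at least two atoms, and put $w=\Lambda_\alpha(\mu)$. Let $\sigma:[\underline r,w]\to[0,1-F(w)]$ be the inverse of $\phi$. For $v\in[\underline r,w)$ define

$$y(v)\triangleq q(\sigma(v)),\qquad h(v)\triangleq\frac{\alpha}{y(v)-v},\qquad H(v)\triangleq\exp\Big(-\int_v^w h\Big),\tag{4}$$

and set $H(w)=1$. The function $y$ is a nonincreasing step function whose values exceed $w$, so $h$ is bounded.

Draw a *baseline* $B$ and an independent *alarm level* $J$, both in $[\underline r,w]$, with

$$P(B=v)=\frac{\mu(\{v\})}{H(v)},\qquad P(J\le v)=H(v).\tag{5}$$

The return is $R=y(J)$ if $J>B$, and $R=B$ otherwise. The sensor lowers a threshold from $w$ to $\underline r$ on the schedule

$$\theta_t\triangleq w-(w-\underline r)\frac{t(t+1)}{T(T+1)}.$$

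At time $t\ge1$ it reports $B$, and it also reports $R$ if $J>\max(B,\theta_t)$. We call this the *alarm model*. It has finitely many observations. Since $y$ is nonincreasing, the worst outcomes are the last to be announced.

**Lemma 2.** *Equation (5) defines probability laws, and the alarm model is a $T$-step model for $\mu$. Its value is at most $w+3(w-\underline r)/(T+1)$.*

The proof is in Appendix A.

## 6 Performance Guarantees

This section shows that the alarm model is asymptotically optimal among all POMDPs. Complete proofs are in Appendix A.

### 6.1 ICVaR Floor Guarantees

**Theorem 1.** *For every compactly supported $\mu$, every $\alpha\in(0,1)$ and every $T\ge1$,*

$$\Lambda_\alpha(\mu)\;\le\;L_T(\mu)\;\le\;\Lambda_\alpha(\mu)+\frac{3\,(\Lambda_\alpha(\mu)-\underline r)}{T+1}.\tag{6}$$

*The set $\mathcal V_T(\mu)$ is an interval with maximum $CVaR_{\alpha^T}(\mu)$. In particular, $\Lambda_\alpha(\mu)$ is the infimum of the ICVaR value over all POMDPs, policies and horizons with return law $\mu$.*

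The lower bound comes from a dual formula. Let $\mathcal U_\alpha$ be the set of strictly increasing, locally Lipschitz functions $u:\mathbb R\to\mathbb R$ that have a right derivative $u'$ everywhere and satisfy

$$\alpha\,\big(u(r)-u(v)\big)\le u'(v)\,(r-v)\qquad\text{for all }v<r.\tag{7}$$

In harmonic analysis, (7) is the one-sided $A_1$ condition on $u'$ with constant $1/\alpha$ [Sawyer, 1986].

**Theorem 2.** *For every compactly supported $\mu$,*

$$\Lambda_\alpha(\mu)=\sup_{u\in\mathcal U_\alpha}u^{-1}\Big(\int u\,d\mu\Big).\tag{8}$$

*If $\mu$ has finite support, the supremum is attained by a function that is convex to the left of $w=\Lambda_\alpha(\mu)$ and concave to its right, with left slope $\alpha$ and right slope $1$ at $w$.*

*Proof sketch for Theorems 1 and 2.* Condition (7) makes $u(Y_t)$ a supermartingale in every model, so $\mathbb E[u(R)]\le u(V)$. We construct $u\in\mathcal U_\alpha$ for which (7) is an equality at each pair $(v,y(v))$ used by the alarm model. This forces $\int u\,d\mu=u(w)$, and hence $V\ge w$. Lemma 2 gives the upper bound. General laws follow by rounding and Lemma 1(b).

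### 6.2 Finite Horizon Guarantees

For two-point laws we can solve the problem exactly at every horizon. This shows that the order $1/T$ in (6) cannot be improved for any $\alpha$.

**Theorem 3.** *Let $\mu$ be Bernoulli$(p)$ with $0<p<1$, and let $\lambda=-\ln(1-p)$. Then $\Lambda_\alpha(\mu)=1-(1-p)^{1/\alpha}$ and*

$$L_T(\mu)=1-\left[\frac{\big((1-p)^{1/T}-1+\alpha\big)^+}{\alpha}\right]^T=\Lambda_\alpha(\mu)+\frac{(1-\alpha)\lambda^2e^{-\lambda/\alpha}}{2\alpha^2\,T}+O(T^{-2}).$$

### 6.3 Remarks

**Special cases.** Taking $u(r)=r$ in (8) gives the mean as a lower bound. Taking $u(r)=(r-e)^+-\alpha(e-r)^+$ recovers the expectile bound $V\ge e$, where $e$ solves $\mathbb E[(R-e)^+]=\alpha\mathbb E[(e-R)^+]$. The optimal function has the same kink but bends on both sides of it. Written in terms of rewards, it has the shape of the value function of Kahneman and Tversky [1979], with loss aversion $1/\alpha$.

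**Nonconvexity.** For $\alpha=1/2$, the floor of $\frac12\delta_0+\frac12\delta_1$ is $0.75$. For its mean-preserving spread $\frac12\delta_0+\frac38\delta_{2/3}+\frac18\delta_2$, Algorithm 1 gives

$$2-\tfrac43\Big(\tfrac38+\tfrac12\sqrt{3/2}\Big)^2\approx0.700.$$

Law-invariant convex risk measures on an atomless space do not decrease under mean-preserving spreads. Hence none of them equals $\Lambda_{1/2}$.

**Hidden costs.** The results concern the return built from belief costs. It equals the realized return when costs are observed as they are incurred. Without such observations ICVaR can be as low as the mean realized cost, since risk inside the belief is averaged out [Pariente and Indelman, 2026b].

## 7 Rollout Algorithm

Simulate $N$ independent belief trajectories under the policy and record their returns. Sort the returns and apply Algorithm 1 to their empirical law. Call the output $\hat\Lambda$. In a particle belief MDP with $N_p$ particles, this takes $O(NTN_p+N\log N)$ operations, apart from calls to the policy. The value $V$ below is that of the process being simulated.

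**Theorem 4.** *Suppose the returns lie in a known interval of length $D$. Let $\delta\in(0,1)$ and*

$$\varepsilon_N\triangleq2D\sqrt{\frac{\ln(2N/\delta)}{\alpha N}}.$$

(a) *With probability at least $1-\delta$, we have $|\hat\Lambda-\Lambda_\alpha(\mu)|\le\varepsilon_N$, and therefore $V\ge\hat\Lambda-\varepsilon_N$.*

(b) *Let $\hat L$ be any statistic of the $N$ returns such that $P(\hat L\le V)\ge1-\delta$ for every horizon-$T$ POMDP and policy with returns in that interval. Then, for every law $\mu$ on the interval,*

$$P\Big(\hat L\le\Lambda_\alpha(\mu)+\frac{3D}{T+1}\Big)\ge1-\delta.$$

The proof is in Appendix A. The horizon enters $\varepsilon_N$ only through $D$. The policy evaluation tree of Pariente and Indelman [2026a] estimates $V$ itself, but its size is exponential in $T$. The rollout bound is one-sided, and it can be used to discard a candidate policy before such a tree is built.

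## 8 Examples

For the uniform law on $[0,1]$, put $S=s+\phi$. Equation (3) becomes $d\phi/dS=(1-S)/(1-(1-\alpha)S)$ for $S\in[0,1]$, which gives

$$\Lambda_\alpha(\mathrm{Unif}[0,1])=\frac{1-\alpha+\alpha\ln\alpha}{(1-\alpha)^2}.$$

Table 1 compares the floor with the expectile bound and with static CVaR.

| Return law | Mean | Expectile bound | **ICVaR floor** | Static CVaR |
|---|---|---|---|---|
| Bernoulli(0.1) | 0.100 | 0.526 | **0.651** | 1.000 |
| Bernoulli(0.3) | 0.300 | 0.811 | **0.972** | 1.000 |
| Uniform[0,1] | 0.500 | 0.760 | **0.827** | 0.950 |

*Table 1: Values at $\alpha=0.1$, evaluated from closed forms.*

The floor also limits how far a sensor can distort a decision. Let $\alpha=0.1$ and $T=10$, and let a failure contribute $1$ to the return. An action that fails with probability $7\%$, revealed in one step, has value $0.7$. By Theorem 3, an action that fails with probability $10\%$ can have value $0.670$, so an exact ICVaR planner prefers it. No sensor or horizon makes the planner prefer an action whose observed failure probability exceeds $1-0.3^{0.1}\approx11.3\%$.

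## 9 Conclusions

We determined the greatest lower bound on ICVaR that depends only on the return distribution. It is given by a scalar differential equation, approached by a sensor that announces the worst outcomes last, and certified by an S-shaped utility. It can be estimated from rollouts without building a search tree.

At a fixed horizon we have located the infimum only to within the term in (6), except for two-point laws. Its exact value for general laws remains open.

## References

- F. Bellini, V. Bignozzi, G. Puccetti. Conditional expectiles, time consistency and mixture convexity properties. *Insurance: Mathematics and Economics*, 82, 2018.
- S. Cerreia-Vioglio, D. Dillenberger, P. Ortoleva. Cautious expected utility and the certainty effect. *Econometrica*, 83, 2015.
- D. Dillenberger. Preferences for one-shot resolution of uncertainty and Allais-type behavior. *Econometrica*, 78, 2010.
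- Y. Du, S. Wang, L. Huang. Provably efficient risk-sensitive reinforcement learning: Iterated CVaR and worst path. arXiv:2206.02678, 2022.
- J. Duraj, K. He. Dynamic information design with diminishing sensitivity over news. arXiv:1908.00084, 2019.
- M. Hardy, J. Wirch. The iterated CTE. *North American Actuarial Journal*, 8, 2004.
- W. Hoeffding. Probability inequalities for sums of bounded random variables. *JASA*, 58, 1963.
- D. Iancu, M. Petrik, D. Subramanian. Tight approximations of dynamic risk measures. *Mathematics of Operations Research*, 40, 2015.
- D. Kahneman, A. Tversky. Prospect theory: An analysis of decision under risk. *Econometrica*, 47, 1979.
- O. Kallenberg. *Foundations of Modern Probability*, 2nd edition. Springer, 2002.
- R. Lakshmanan, A. Pichler. Expectiles in risk averse stochastic programming and dynamic optimization. arXiv:2303.03522, 2023.
- Y. Pariente, V. Indelman. Online risk-averse planning in POMDPs using iterated CVaR value function. arXiv:2601.20554, 2026a.
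- Y. Pariente, V. Indelman. Risk-averse online POMDP planning via CVaR of the immediate cost with performance guarantees. arXiv:2609.35874, 2026b.
- E. Perkins. The Cereteli–Davis solution to the $H^1$-embedding problem and an optimal embedding in Brownian motion. *Seminar on Stochastic Processes 1985*, 1986.
- R. T. Rockafellar, S. Uryasev. Optimization of conditional value-at-risk. *Journal of Risk*, 2, 2000.
- A. Ruszczyński. Risk-averse dynamic programming for Markov decision processes. *Mathematical Programming*, 125, 2010.
- E. Sawyer. Weighted inequalities for the one-sided Hardy–Littlewood maximal functions. *Transactions of the AMS*, 297, 1986.
- A. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.
- S. Weber. Distribution-invariant risk measures, information, and dynamic consistency. *Mathematical Finance*, 16, 2006.
- L. Xin, A. Shapiro. Bounds for nested law invariant coherent risk measures. *Operations Research Letters*, 40, 2012.

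## A Proofs

We prove the theorems first. They rely on Lemmas 1–5, which are established afterward without using the theorems.

### Proof of Theorems 1 and 2

For a point mass, every model has value $\underline r=\Lambda_\alpha(\mu)$. In general, let $R_\varepsilon$ and $R^\varepsilon$ be $R$ rounded down and up to the grid $\underline r+\varepsilon\mathbb Z$. Their laws $\mu_\varepsilon$ and $\mu^\varepsilon$ have finite support.

**Lower bound.** Fix a model and $u\in\mathcal U_\alpha$. Applying Lemma 3 to the conditional laws in (2) gives $\mathbb E[u(Y_{t+1})\mid\mathcal F_t]\le u(Y_t)$. Hence $\int u\,d\mu\le u(V)$. Writing $\Gamma$ for the supremum in (8), we obtain $\Gamma\le L_T(\mu)$.

Now let $u$ be the function that Lemma 4 provides for $\mu_\varepsilon$. By monotonicity and Lemma 1(b),

$$\Gamma\ge u^{-1}\Big(\int u\,d\mu_\varepsilon\Big)=\Lambda_\alpha(\mu_\varepsilon)\ge\Lambda_\alpha(\mu)-\varepsilon.$$

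Thus $\Lambda_\alpha(\mu)\le\Gamma\le L_T(\mu)$.

**Upper bound.** Take the alarm model for $\mu^\varepsilon$, or the trivial model if $\mu^\varepsilon$ is a point mass. Draw $R$ from its conditional law given $R^\varepsilon$ and append it to $z_T$. This is a model for $\mu$. Since $R\le R^\varepsilon$, its value is at most that of the alarm model. Lemmas 2 and 1(b) give

$$L_T(\mu)\le\Lambda_\alpha(\mu)+\varepsilon+\frac{3(\Lambda_\alpha(\mu)+\varepsilon-\underline r)}{T+1}.$$

Letting $\varepsilon\to0$ proves (6). Letting $T\to\infty$ then gives $\Gamma=\Lambda_\alpha(\mu)$. The attainment claim in Theorem 2 is Lemma 4.

**The maximum.** We include the known upper bound for completeness. By (1), $(Y_t-\theta)^+\le\alpha^{-1}\mathbb E[(Y_{t+1}-\theta)^+\mid\mathcal F_t]$ for every $\theta$. Iterating gives $V\le\theta+\alpha^{-T}\mathbb E[(R-\theta)^+]$, so $V\le CVaR_{\alpha^T}(\mu)$.

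For equality, take $R=q(U)$ with $U$ uniform, $z_t=\mathbf 1\{U\le\alpha^t\}$ for $t<T$, and $z_T=R$. On $\{U\le\alpha^{T-1}\}$ we have $Y_{T-1}=CVaR_{\alpha^T}(\mu)$. A variable that is at least $c$ with probability at least $\alpha$ has $CVaR_\alpha$ at least $c$. Backward induction therefore gives $Y_t\ge CVaR_{\alpha^T}(\mu)$ on $\{U\le\alpha^t\}$, including at $t=0$.

**Intermediate values.** Choose between two models by a coin of bias $\beta$, and reveal the coin in $z_1$. The law of $Y_1$ is the corresponding mixture, and its CVaR is continuous in $\beta$ by (1). Hence $\mathcal V_T(\mu)$ is an interval. ∎

### Proof of Theorem 3

Algorithm 1 gives the formula for $\Lambda_\alpha$. On $[0,1]$ define

$$f(r)=\frac{(r-1+\alpha)^+}{\alpha},\qquad g_n(s)=f(s^{1/n})^n.$$

We must show that $1-L_T(\mu)=g_T(1-p)$.

**Upper bound.** At each step let an alarm sound independently with probability $1-r$, where $r=(1-p)^{1/T}$. Set $R=1$ if some alarm sounds, and $R=0$ otherwise. Along the history with no alarm, $1-Y_{t-1}=f(r)(1-Y_t)$. Hence $1-V=f(r)^T=g_T(1-p)$.

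**Lower bound.** In an arbitrary model, let $P_t=P(R=0\mid\mathcal F_t)$. We prove by backward induction that $1-Y_t\le g_{T-t}(P_t)$. Equality holds at $t=T-1$.

Assume the claim at $t+1$. Condition on $\mathcal F_t$ and write $n=T-t-1$, $X=P_{t+1}$ and $s=\mathbb E[X]=P_t$. The function $g_n$ maps $(0,1]$ onto $[0,1]$, so (1) gives

$$1-Y_t\le\sup_{r\in(0,1]}\Big\{g_n(r)-\tfrac1\alpha\mathbb E\big[(g_n(r)-g_n(X))^+\big]\Big\}.$$

If $r\le s$, the expression in braces is at most $g_n(s)f(1)$. Suppose $r>s$. Since $g_n(x)/x$ is nondecreasing,

$$(g_n(r)-g_n(X))^+\ge g_n(r)(1-X/r),$$

and the expression is at most $g_n(r)f(s/r)$.

In both cases the bound has the form $\prod_{i=1}^{n+1}f(r_i)$ with $r_i\in[0,1]$ and $\prod_i r_i=s$. The map $x\mapsto\ln f(e^x)$ is concave where it is finite. Jensen's inequality therefore bounds the product by $g_{n+1}(s)$, which completes the induction.

**Expansion.** The asymptotic formula follows from

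$$T\ln f(e^{-\lambda/T})=-\frac\lambda\alpha-\frac{(1-\alpha)\lambda^2}{2\alpha^2T}+O(T^{-2}).\qquad∎$$

### Proof of Theorem 4

Translate the interval to $[0,D]$.

**Stability of the floor.** For laws $\mu,\tilde\mu$ on $[0,D]$, put $\zeta=\sup_r\big|\sqrt{1-F(r)}-\sqrt{1-\tilde F(r)}\big|$. We claim that

$$|\Lambda_\alpha(\mu)-\Lambda_\alpha(\tilde\mu)|\le 2D\zeta/\sqrt\alpha.\tag{9}$$

Rounding both laws up to a common grid in $[0,D]$ does not increase $\zeta$. By Lemma 1(b), we may therefore assume that both have finite support. By symmetry, assume $w=\Lambda_\alpha(\mu)>\tilde w=\Lambda_\alpha(\tilde\mu)$.

Take $u$ from Lemma 4 for $\mu$, and add a constant so that $u(0)=0$. Then $u(w)=\int_0^D(1-F)u'$, and Theorem 2 gives $u(\tilde w)\ge\int_0^D(1-\tilde F)u'$. The triangle inequality in $L^2(u'(r)\,dr)$ yields

$$\sqrt{u(w)}\le\sqrt{u(\tilde w)}+\zeta\sqrt{u(D)}.$$

Let $c=u(w)/w$. Convexity on $[0,w]$ gives $u(\tilde w)\le c\tilde w$ and $u'(0)\le c$. Condition (7) then gives $u(D)\le cD/\alpha$. Hence $\sqrt w-\sqrt{\tilde w}\le\zeta\sqrt{D/\alpha}$. Multiplying by $\sqrt w+\sqrt{\tilde w}\le2\sqrt D$ proves (9).

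**Sampling error.** Write the returns as $q(U_i)$ with independent uniform $U_i$, and let $G_N(x)=\frac1N\#\{i:U_i<x\}$. Almost surely, the empirical distribution function satisfies $1-\hat F(r)=G_N(1-F(r))$ for all $r$. Fix $\kappa>0$.

- If $\sqrt{G_N(x)}>\sqrt x+\kappa$ for some $x\in[0,1]$, then $G_N\big((\sqrt{i/N}-\kappa)^2\big)\ge i/N$ for some $i\in\{1,\dots,N\}$ with $\sqrt{i/N}>\kappa$.
- If $\sqrt{G_N(x)}<\sqrt x-\kappa$ for some $x\in[0,1]$, then $G_N\big((\sqrt{i/N}+\kappa)^2\big)\le i/N$ for some $i\in\{0,\dots,N-1\}$ with $\sqrt{i/N}+\kappa<1$.

By Lemma 5, each of these at most $2N$ events has probability at most $e^{-N\kappa^2}$. Take $\kappa^2=\ln(2N/\delta)/N$. Then (9) and Theorem 1 prove (a).

**Optimality.** The law of $\hat L$ depends only on $\mu$. Hence $P(\hat L\le v)\ge1-\delta$ for every $v\in\mathcal V_T(\mu)$. Right continuity gives the same inequality at $v=L_T(\mu)$, and (6) proves (b). ∎

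### Proof of Lemma 1

**Comparison.** Suppose $R\le\tilde R$, and let $\phi,\tilde\phi$ be floor curves of the two laws. Then $q\le\tilde q$, $F\ge\tilde F$ and $\phi(0)\le\tilde\phi(0)$. Wherever $\phi>\tilde\phi$, the numerator in (3) is no larger for $\phi$ than for $\tilde\phi$, and the denominator is no smaller. Thus $(\phi-\tilde\phi)^+$ is nonincreasing on $(0,1]$. It tends to zero at $0$, so $\phi\le\tilde\phi$.

Translating a law translates its curve. Hence $R\le\tilde R+\varepsilon$ implies $\phi\le\tilde\phi+\varepsilon$. This proves uniqueness and (b).

**Finite support.** For a point mass the curve is constant, so let $n\ge2$. On an interval where $q=v_j>\phi$ and $F(\phi)$ is constant, (3) is equivalent to

$$(v_j-\phi(s))\,\big(s+F(\phi(s))\big)^{1/\alpha}=\text{constant}.\tag{10}$$

Algorithm 1 maintains the following invariant. At the start of each iteration a solution has been built on some interval $[0,s]$, with

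$$\phi(s)=w\in[v_{i-1},v_i),\qquad S=s+F(w),\qquad s+p_j=\mu([v_j,\infty)).$$

Here $p_j$ denotes the current value of that variable. The iteration extends the solution by (10) until the mass $p_j$ is used up (line 5) or $\phi$ reaches $v_i$ (line 8). Both updates preserve the invariant while the loop continues.

Since $w'<v_j$, line 8 is executed only when $i<j$. The last iteration therefore executes line 5 with $i=j$, and it ends at $s=1-F(w)$. From there on $q\le w$, and we continue $\phi$ as a constant. On each of the finitely many earlier pieces, (10) has a positive continuous derivative up to the endpoints. This proves (c).

**General laws.** Choose finitely valued $R_n$ with $|R_n-R|\le\varepsilon_n\to0$. Then $q_n\to q$ uniformly. By comparison, the curves $\phi_n$ converge uniformly to a continuous nondecreasing function $\phi$ with $\phi(0)=\underline r$.

The set $I=\{s:q(s)>\phi(s)\}$ is an initial interval. Since $\phi_n'\ge(q_n-\phi_n)^+/(2\alpha)$, the limit $\phi$ is strictly increasing on $I$. Thus $\phi(s)$ is a continuity point of $F$ for all but countably many $s\in I$. At those points $F_n(\phi_n(s))\to F(\phi(s))$, because $F(r-\varepsilon_n)\le F_n(r)\le F(r+\varepsilon_n)$.

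Outside $I$, the numerators in (3) tend to zero. The right-hand sides of (3) therefore converge almost everywhere, and they are uniformly bounded on each interval $[s_0,1]$ with $s_0>0$. Dominated convergence shows that $\phi$ satisfies (3). ∎

### Proof of Lemma 2

**The return law.** Equations (3) and (4) give $\sigma'=h\,(\sigma+F)$ and $H'=hH$ except at finitely many points. Thus $(\sigma+F)/H$ is constant between atoms and jumps by $\mu(\{v\})/H(v)$ at an atom $v$. Since $\sigma(\underline r)=0$,

$$\sigma(v)+F(v)=H(v)\sum_{v_i\le v}\frac{\mu(\{v_i\})}{H(v_i)},\qquad v\in[\underline r,w].\tag{11}$$

At $v=w$ the left side is $1$, so the masses of $B$ sum to one. The variable $J$ has an atom $H(\underline r)$ at $\underline r$ and density $hH$ on $(\underline r,w)$.

For an atom $v\le w$, we have $P(R=v)=P(B=v)H(v)=\mu(\{v\})$. By (11),

$$P(J\in dv,\;B<J)=h(v)\big(\sigma(v)+F(v)\big)\,dv=\sigma'(v)\,dv.$$

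So on $\{B<J\}$ the variable $\sigma(J)$ is distributed as Lebesgue measure on $[0,1-F(w)]$. On that event $R=q(\sigma(J))$, which gives the restriction of $\mu$ to $(w,\infty)$. Hence $R\sim\mu$. Since $\theta_T=\underline r$, the last observation determines $R$.

**The value.** Put

$$\eta=\frac{w-\underline r}{T(T+1)},\qquad B_t=\max(B,\theta_t),\qquad E_t=\{J\le B_t\}.$$

The events $E_t$ decrease with $t$. Let $W_t=B_t$ on $E_t$ and $W_t=R$ otherwise. Then $W_t$ is adapted, $W_0=w$ and $W_T=R$. We show that

$$CVaR_\alpha(W_t\mid\mathcal F_{t-1})\le W_{t-1}+e_t,\qquad e_1=2\eta,\quad e_t=\frac{2\eta t}{t-1}\ \ (t\ge2).\tag{12}$$

For $t=1$, use the threshold $w$ in (1). Since $H\le1$ and $(y-w)h\le\alpha$,

$$\mathbb E[(W_1-w)^+]\le\int_{\theta_1}^w(y-w)\,h\le2\alpha\eta.$$

Now let $t\ge2$. Outside $E_{t-1}$ we have $W_t=W_{t-1}$. On $E_{t-1}$ the agent knows only $B$ and that $J\le B_{t-1}$. Write $l=B_t$ and $l'=B_{t-1}$. If $l=l'$, then again $W_t=W_{t-1}$.

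Otherwise $l'=\theta_{t-1}$ and $l'-l\le2\eta t$. On $(l,l')$ the conditional density of $J$ is $hH/H(l')\le h$, and $y(v)-v\ge w-\theta_{t-1}=\eta t(t-1)$. Using the threshold $l$ in (1),

$$\begin{aligned}CVaR_\alpha(W_t\mid\mathcal F_{t-1})&\le l+\frac1\alpha\int_l^{l'}(y(v)-l)\,h(v)\,dv\\&=l'+\int_l^{l'}\frac{v-l}{y(v)-v}\,dv\\&\le l'+\frac{(2\eta t)^2}{2\eta t(t-1)}=W_{t-1}+e_t.\end{aligned}$$

This proves (12). Backward induction in (2) gives $Y_t\le W_t+\sum_{\tau>t}e_\tau$. Since $\sum_{i=1}^{T-1}1/i\le T/2$,

$$V\le w+2\eta\Big(T+\sum_{i=1}^{T-1}\frac1i\Big)\le w+3\eta T=w+\frac{3(w-\underline r)}{T+1}.\qquad∎$$

### Auxiliary Results

**Lemma 3 (One-step inequality).** *If $u\in\mathcal U_\alpha$ and $Y$ is bounded, then $\mathbb E[u(Y)]\le u(CVaR_\alpha(Y))$.*

*Proof.* Let $G$ be the nondecreasing quantile function of $Y$. For $s\in(0,1]$ define

$$g(s)=s^{-1/\alpha}\int_0^sG(x)\,\tfrac1\alpha x^{1/\alpha-1}\,dx.$$

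This is a weighted average of $G$ over $(0,s)$, so $g$ is bounded and $g\le G$. It is locally Lipschitz, with $\alpha s\,g'=G-g\ge0$ almost everywhere. Since $g$ is nondecreasing, taking right derivatives gives $(u\circ g)'=u'(g)\,g'$ almost everywhere. By (7),

$$\big(s\,u(g(s))\big)'=u(g)+\frac{u'(g)\,(G-g)}{\alpha}\ge u(G).$$

Integrating over $(0,1]$ gives $u(g(1))\ge\mathbb E[u(Y)]$.

The probability density $\frac1\alpha x^{1/\alpha-1}$ is at most $1/\alpha$ on $[0,1]$. Hence $g(1)\le\theta+\frac1\alpha\mathbb E[(Y-\theta)^+]$ for every $\theta$, that is, $g(1)\le CVaR_\alpha(Y)$. ∎

**Lemma 4 (Optimal utility).** *Let $\mu$ have finite support and let $w=\Lambda_\alpha(\mu)$. There is $u\in\mathcal U_\alpha$ with $\int u\,d\mu=u(w)$ that has the shape stated in Theorem 2.*

*Proof.* For a point mass, take $u(r)=(r-w)^+-\alpha(w-r)^+$. Otherwise use the notation of Section 5.

**Construction.** Let $k=H^{(1-\alpha)/\alpha}$ on $[\underline r,w]$, and extend $k$ as a constant to the left of $\underline r$. It is continuous, positive and nondecreasing, with $k(w)=1$. On $(\underline r,w)$ it satisfies $k'(v)=(1-\alpha)k(v)/(y(v)-v)$ except at finitely many points. Define

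$$\begin{aligned}u(r)&=-\alpha\int_r^wk&&(r\le w),\\ \ell_v(r)&=u(v)+k(v)(r-v)&&(v\in[\underline r,w]),\\ u(r)&=\min_{v\in[\underline r,w]}\ell_v(r)&&(r>w).\end{aligned}$$

Differentiating in $v$ gives

$$\partial_v\ell_v(r)=(\alpha-1)k(v)+k'(v)(r-v)=k'(v)\,\big(r-y(v)\big).\tag{13}$$

For $r\le\min y$, this derivative is nonpositive. Hence $\min_v\ell_v(r)=\ell_w(r)=r-w$ for $r\in[w,\min y]$. So $u$ is continuous at $w$, with left slope $\alpha$ and right slope $1$.

The function $u$ is convex to the left of $w$ because $k$ is nondecreasing. It is concave to the right because it is a minimum of affine functions. All its slopes lie in $[\alpha k(\underline r),1]$, so it is strictly increasing and Lipschitz.

**Verification of (7).** For $v\in[\underline r,w)$ we have $u'(v)=\alpha k(v)$, so (7) says that $u(r)\le\ell_v(r)$ for $r>v$. If $r>w$, this holds by definition. If $v<r\le w$, then (13) gives $\ell_v(r)\ge\ell_r(r)=u(r)$.

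For $v<\underline r$, condition (7) follows from the case $v=\underline r$, since $u$ has constant slope $\alpha k(\underline r)$ on $[v,\underline r]$. For $v\ge w$, it follows from concavity and $\alpha<1$.

**The expectation.** Fix $v\in[\underline r,w)$. Since $y$ is nonincreasing, (13) shows that $v'\mapsto\ell_{v'}(y(v))$ is minimized at $v'=v$. Thus $u(y(v))=u(v)+k(v)(y(v)-v)$. Multiplying by $hH$ gives

$$h(v)H(v)\,u(y(v))=H'(v)u(v)+\alpha k(v)H(v)=(Hu)'(v)$$

almost everywhere. For the variables $B,J,R$ of Section 5, it follows that

$$\mathbb E[u(R)\mid B]=H(B)u(B)+\int_B^w(Hu)'(v)\,dv=H(w)u(w)=u(w).$$

By Lemma 2, $R\sim\mu$, so $\int u\,d\mu=u(w)$. ∎

**Lemma 5** (From [Hoeffding, 1963, Theorem 1] and [Tsybakov, 2009, Lemma 2.4]). *Let $X\sim\mathrm{Bin}(N,p)$ and $a\in[0,1]$. The probability $P(X\ge Na)$ when $a\ge p$, and the probability $P(X\le Na)$ when $a\le p$, are at most*

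$$e^{-N\,\mathrm{kl}(a,p)}\le e^{-N(\sqrt a-\sqrt p)^2},$$

*where $\mathrm{kl}(a,p)$ is the Kullback–Leibler divergence of Bernoulli$(a)$ from Bernoulli$(p)$.*
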